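# Rational Risk Gap Bounds for Adaptively Trained Reinforcement Learning Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

The rational risk gap of Qian, Storkey and He (2026) compares the value an agent loses in deployment with the loss measured on its training states. Their bound assumes independent episodes, which generally fails once policies are learnt from earlier episodes. This paper removes that assumption and quantifies the cost. Consider $T$ episodes of horizon $H$, value classes of pseudo-dimension $d$, and action values that differ by at most $B\le H$ at each state. For every learning algorithm, the sampling part of the gap is $O(HB\sqrt{dK/T})$, where $K=\min\{H\log|\mathcal A|,\,1+H\Lambda\log(eT)\}$ and $\Lambda$ bounds the total variation travelled by the policy. At $B=1$, each expression in the minimum is attained up to a constant, the second provided $d\ge\log T$. The main tool is a uniform law of large numbers for adaptively drifting distributions that needs only classical Rademacher complexity. Under the original assumptions, we also reduce four of the five terms of the original bound, and replace its constant drift term by one that vanishes when the policies converge.

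## 1 Introduction

Reinforcement learning agents are often trained in one environment and trusted to act in another. One therefore wants to know how well their behaviour in training predicts their behaviour in deployment. Qian et al. (2026) pose this question in terms of rationality. They charge each action the value it loses against a perfectly rational action. Summing these losses gives an *expected rational value risk* $\mathcal R$ in deployment and an *empirical rational value risk* $\hat{\mathcal R}$ in training.

Their main result (Theorem 3 of that paper) bounds the *rational risk gap* $|\mathcal R-\hat{\mathcal R}|$, with probability at least $1-\delta$, by

$$
\begin{aligned}
&2HL_sW_1(p_0^\dagger,p_0)+2H^2L_s(L_p+1)W_1(p^\dagger,p)+2HL_\Pi\sqrt{2\log|\mathcal A|}\\
&\qquad+4\sum_{h=1}^H\hat{\mathfrak R}_h(\mathcal Q_\Pi)+6H^2\sqrt{\frac{\log(4H/\delta)}{2T}}.
\end{aligned}\tag{1}
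$$

The first two terms measure environment shift, the third policy drift, and the last two sampling error.

Two features limit this result. First, it requires independent episodes, whereas a learning agent chooses each policy from what it has already seen. Second, its drift term does not decay, although the proof assumes a uniform initial policy and Kullback–Leibler (KL) steps of at most $4\log|\mathcal A|/T^2$.

We drop the independence, initialisation and step-size assumptions, and prove the following.

1. **A bound for every learning algorithm.** Adaptivity multiplies the usual sampling rate by at most a constant times $\sqrt K$, with $K$ as in the abstract. The path-length form of the bound also holds for any class with Rademacher complexity $O(n^{-1/2})$, and does not depend on the number of actions (Theorem 4).
2. **Lower bounds.** Neither $H\log|\mathcal A|$ nor $H\Lambda\log T$ can be reduced in general, even when the shift and drift terms are zero (Theorem 5).
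3. **A termwise improvement of (1)** under its own assumptions. When the policies converge, only the environment shift remains in the limit (Corollary 6).

To our knowledge, the path-length uniform law in Theorem 2(i) and the lower bound for its logarithm are new outside reinforcement learning as well.

### 1.1 Related Works

**Rationality of Learning Agents.** The measures, the Lipschitz assumptions and the extrinsic–intrinsic split are due to Qian et al. (2026). Qian and He (2026) apply rational value risk to language models, with independently sampled answers. We know of no earlier improvement of (1).

**Environment Shifts.** Our extrinsic bound is a short application of the telescoping behind the simulation and performance difference lemmas (Kearns and Singh, 2002; Kakade and Langford, 2002). Lobel and Parr (2024) give a tight simulation lemma in total variation.

**Generalisation under Adaptive Sampling.** Sequential complexities characterise uniform convergence against unrestricted adaptivity (Rakhlin et al., 2015; see Shao and Tao, 2026, for sharp covering bounds). They fail to decay even for thresholds, which motivates constrained adversaries (Rakhlin et al., 2011). Classical bounds for drifting distributions assume independent samples (Mohri and Muñoz Medina, 2012).

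For conditional densities bounded by $\lambda$, Haghtalab et al. (2021) obtain regret $\tilde O(\sqrt{dT\log(\lambda T/d)})$, and Block et al. (2022) treat real-valued classes. Theorem 2(ii) follows their net-and-coupling scheme. We replace the coupling by a Poisson comparison, which leaves no $\log T$. Poissonisation also appears in Haghtalab et al. (2022), and Blanchard (2024) uses multiscale epochs for a fixed but unknown base measure.

The work closest to Theorem 2(i) is by Wu et al. (2023). With at most $k$ distinct conditional laws, they place the regret between $\sqrt{dkT}$ and $\sqrt{dkT\log T}$ for a range of $k$. Aberlé et al. (2026) characterise realisable learning with few switches, up to a logarithm. Both papers count changes of distribution, so their bounds are vacuous when the policy moves slightly in every episode. Our bound charges the size of the changes.

## 2 Preliminaries

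**Episodic Markov Decision Process.** The state space $\mathcal S$ is Polish, the action space satisfies $2\le|\mathcal A|<\infty$, and rewards $r_h(s,a)$ lie in $[0,1]$. The training environment has initial distribution $p_0$ and kernels $p=\{p_h\}$. A Markov policy $\pi$ has value functions $Q_h^\pi,V_h^\pi$, with $V_{H+1}^\pi=0$, and induces the state distribution $\mathcal D_h^\pi$ at step $h$.

Policies come from a class $\Pi$, taken countable to keep suprema measurable. Their distance is
$$d_\Pi(\pi,\pi')=\sup_{h,s}\mathrm{TV}\big(\pi_h(\cdot\mid s),\pi'_h(\cdot\mid s)\big).$$
We write $\mu f=\int f\,d\mu$, and $c,C$ denote positive universal constants.

**Training-to-Deployment Shifts.** A dagger marks quantities in deployment, where the rewards are unchanged. With $W_1$ the 1-Wasserstein distance, set
$$\Delta_0=W_1(p_0^\dagger,p_0),\qquad \Delta=\sup_{h,s,a}W_1\big(p_h^\dagger(\cdot\mid s,a),p_h(\cdot\mid s,a)\big).$$

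**Definition 1 (adaptive training).** A learning algorithm selects policies $\pi_t\in\Pi$ that are $\mathscr F_{t-1}$-measurable, for some filtration $(\mathscr F_t)$. The states $\mathbf s^t=(s_1^t,\dots,s_H^t)$ are $\mathscr F_t$-measurable. Given $\mathscr F_{t-1}$, they are distributed as a training trajectory of $\pi_t$. The algorithm has *path length at most* $\Lambda$ if $\sum_{t<T}d_\Pi(\pi_{t+1},\pi_t)\le\Lambda$ almost surely.

Every algorithm has path length at most $T$. We use the next assumption only for the comparison with (1).

**Assumption 1 (episode independence).** The policies $\pi_t$ are fixed in advance. For each $h$, the states $s_h^t\sim\mathcal D_h^{\pi_t}$ are independent across $t$.

**Hypothesis Complexity.** For a class $\mathcal F$ and independent uniform signs $\sigma_i$, let
$$
\hat{\mathfrak R}(\mathcal F,x^{1:n})=\frac1n\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\sigma_if(x^i),\qquad
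\kappa(\mathcal F)=\sup_{n,\;x^{1:n}}\sqrt n\,\hat{\mathfrak R}(\mathcal F,x^{1:n}).
$$
The pseudo-dimension $\mathrm{Pdim}(\mathcal F)$ is the VC dimension of the subgraphs of $\mathcal F$. All three quantities are unchanged by negating the class or adding a fixed function to it.

Haussler (1995, Corollary 3) bounds the $L_1(\mu)$ packing numbers of a $[0,1]$-valued class of pseudo-dimension $d$ by $e(d+1)(2e/\epsilon)^d$. Hence, if $|f|\le1$ on $\mathcal F$ and $\mathrm{Pdim}(\mathcal F)\le d$ with $d\ge1$, the covering numbers satisfy
$$
\mathcal N(\epsilon,\mathcal F,L_2(\mu))\le(4e/\epsilon)^{2d}\tag{2}
$$
for every probability measure $\mu$ and $0<\epsilon\le1$. Dudley's entropy integral then gives $\kappa(\mathcal F)\le C\sqrt d$. The constant $\kappa$ can also be finite in infinite dimension, as for norm-bounded linear functions of bounded features.

## 3 Rationality Measures

### 3.1 Rational Value Risks

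We use the measures of Qian et al. (2026). Let $\pi^*\in\Pi$ be optimal in deployment, so that its actions are perfectly rational. Write $Q_h^*,V_h^*$ for its value functions in training, and $Q_h^{*,\dagger}$ for its action values in deployment. Define
$$
q_h^\pi(s)=\sum_a\pi_h(a\mid s)Q_h^*(s,a),\qquad \ell_h^\pi=V_h^*-q_h^\pi,
$$
and define $\ell_h^{\pi,\dagger}$ from $Q_h^{*,\dagger}$ in the same way.

**Definition 2 (expected and empirical rational value risks).**
$$
\mathcal R(\pi)=\sum_{h=1}^H\mathcal D_h^{\pi,\dagger}\ell_h^{\pi,\dagger},\qquad
\hat{\mathcal R}(\pi)=\frac1T\sum_{t=1}^T\sum_{h=1}^H\ell_h^\pi(s_h^t).
$$

Let $\mathcal Q_h=\{q_h^\pi:\pi\in\Pi\}$. The class $\mathcal Q_\Pi$ in (1) is $\bigcup_h\mathcal Q_h$. Put
$$B=\sup_{h,s,a,a'}|Q_h^*(s,a)-Q_h^*(s,a')|.$$
Then $|\ell_h^\pi|\le B\le H$.

### 3.2 Decomposition of Rational Risk Gap

Let $\bar{\mathcal D}_h=\frac1T\sum_t\mathcal D_h^{\pi_t}$, which is now a random measure. Adding and subtracting terms gives a signed form of the decomposition of Qian et al.

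**Lemma 1 (decomposition of rational risk gap).** For every $\pi\in\Pi$,
$$
\mathcal R(\pi)-\hat{\mathcal R}(\pi)=
\underbrace{\mathcal R(\pi)-\sum_h\mathcal D_h^\pi\ell_h^\pi}_{\mathrm{Ext}(\pi)}
+\underbrace{\sum_h(\mathcal D_h^\pi-\bar{\mathcal D}_h)\ell_h^\pi}_{\mathrm{Drift}(\pi)}
+\underbrace{\sum_h\bar{\mathcal D}_h\ell_h^\pi-\hat{\mathcal R}(\pi)}_{\mathrm{Samp}(\pi)}.
$$

The first term is the *extrinsic rational gap*. The other two form the *intrinsic rational gap*.

## 4 Rationality Theory

We keep the three Lipschitz assumptions of Qian et al., with nonnegative constants. Each is required for all steps $h$ and all $\pi,\pi'\in\Pi$.

**Assumption 2 (Lipschitz value).** Every $f\in\mathcal Q_h$ is $L_s$-Lipschitz.

**Assumption 3 (Lipschitz transition).** $W_1(\mathcal D_{h+1}^{\pi,\dagger},\mathcal D_{h+1}^\pi)\le W_1(\mathcal D_h^{\pi,\dagger},\mathcal D_h^\pi)+L_p\Delta$.

**Assumption 4 (Lipschitz policy).** $|\mathcal D_h^\pi f-\mathcal D_h^{\pi'}f|\le L_\Pi\,d_\Pi(\pi,\pi')$ for every $f\in\mathcal Q_h$.

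### 4.1 Extrinsic Rational Gap Bound

**Theorem 1 (extrinsic rational gap bound).** Under Assumptions 2 and 3, every $\pi\in\Pi$ satisfies
$$
|\mathrm{Ext}(\pi)|\le\beta_1\Delta_0+\beta_2\Delta,\qquad \beta_1=2HL_s,\quad\beta_2=(H-1)(HL_p+2)L_s.
$$

The part of $\beta_2$ that does not involve $L_p$ is linear in $H$, whereas in (1) it is quadratic. Appendix B has the proof.

**Proof Sketch.** We telescope the training value function along a deployment trajectory. Each transition is then charged for the kernel shift once, instead of once for every earlier step.

### 4.2 Intrinsic Rational Gap Bound

Let $\bar d_T(\pi)=\frac1T\sum_td_\Pi(\pi,\pi_t)$, which is at most 1.

**Lemma 2 (policy drift bound).** Under Assumption 4, $|\mathrm{Drift}(\pi)|\le2(H-1)L_\Pi\,\bar d_T(\pi)$.

*Proof.* Each $\ell_h^\pi$ is a difference of two members of $\mathcal Q_h$. The term $h=1$ vanishes because all policies start from $p_0$. ∎

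Adaptivity matters only for the sampling term, which we control by the following general result.

**Theorem 2 (uniform law under adaptive sampling).** Let $X_1,\dots,X_T$ be adapted to $(\mathscr F_t)$. Let $P_t$, the law of $X_t$ given $\mathscr F_{t-1}$, take values in a countable family. For a countable, uniformly bounded class $\mathcal F$, put $Z(f)=\sum_t\big(f(X_t)-P_tf\big)$.

(i) With $\Gamma=\mathbb E\sum_{t<T}\mathrm{TV}(P_{t+1},P_t)$,
$$\mathbb E\sup_fZ(f)\le4\kappa(\mathcal F)\sqrt T\Big(1+\sqrt{\Gamma\log(eT)}\Big).$$

(ii) Suppose $|f|\le1$ on $\mathcal F$, $\mathrm{Pdim}(\mathcal F)\le d$ with $d\ge1$, and $P_t\le\lambda\mu$ for a fixed probability measure $\mu$ and constant $\lambda\ge1$. Then
$$\mathbb E\sup_fZ(f)\le C\sqrt{dT\log(e\lambda)}.$$

Appendix C has the proof.

**Proof Sketch.** A process whose conditional laws lie below a fixed measure is dominated by a Poisson process. This gives (ii).

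In (i), no such measure of small mass is available in advance. We give each sample a *birth time* $j$, at which the probability mass that produced it first appeared. A sample drawn at time $t$ is then shared equally among the times $u\in[j,t]$. Seen from $u$, all the mass involved is already known and all the samples are still to come, so Poisson domination applies. The squared shares sum to a harmonic series, which gives the logarithm.

**Theorem 3 (intrinsic rational gap bound).** Let Assumption 4 hold and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\pi\in\Pi$ satisfies
$$|\mathrm{Drift}(\pi)+\mathrm{Samp}(\pi)|\le2(H-1)L_\Pi\,\bar d_T(\pi)+\varepsilon_T,$$
in each of the following cases.

(a) Under Assumption 1,
$$\varepsilon_T=2\sum_{h=1}^H\hat{\mathfrak R}(\mathcal Q_h,s_h^{1:T})+4HB\sqrt{\frac{\log(2H/\delta)}{2T}}.$$

(b) For any algorithm of path length at most $\Lambda$,
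$$\varepsilon_T=\frac4{\sqrt T}\sum_{h=1}^H\kappa(\mathcal Q_h)\Big(1+\sqrt{(h-1)\Lambda\log(eT)}\Big)+HB\sqrt{\frac{2\log(2/\delta)}T}.$$

(c) For any algorithm of path length at most $\Lambda$, if $\mathrm{Pdim}(\mathcal Q_h)\le d$ for all $h$, with $d\ge1$,
$$\varepsilon_T=CHB\sqrt{\frac{dK+\log(2/\delta)}T},\qquad K=\min\big\{H\log|\mathcal A|,\;1+H\Lambda\log(eT)\big\}.$$

Appendix D has the proof.

**Proof Sketch.** Theorem 2 bounds the expectation at each step. McDiarmid's inequality does not apply in (b) and (c), because one episode can alter all later policies. We instead apply Azuma's inequality to the worst expected deviation over all continuations of the run.

### 4.3 Main Result

Lemma 1 and Theorems 1 and 3 combine to give the main theorem.

**Theorem 4 (rational risk gap bound).** Let Assumptions 2–4 hold, and let $\varepsilon_T$ be as in any one of the cases (a)–(c) of Theorem 3. With probability at least $1-\delta$, simultaneously for all $\pi\in\Pi$,
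$$
|\mathcal R(\pi)-\hat{\mathcal R}(\pi)|\le2HL_s\Delta_0+(H-1)(HL_p+2)L_s\Delta+2(H-1)L_\Pi\,\bar d_T(\pi)+\varepsilon_T.
$$

The policy $\pi$ may therefore depend on the whole run. Cases (b) and (c) need no independence, and (c) with $\Lambda=T$ covers every learning algorithm.

Case (a) implies (1) term by term:

| Term | Bound (1) | Theorem 4(a) |
|---|---|---|
| Coefficient of $\Delta_0$ | $2HL_s$ | $2HL_s$ |
| Coefficient of $\Delta$ | $2H^2(L_p+1)L_s$ | $(H-1)(HL_p+2)L_s$ |
| Drift | $2HL_\Pi\sqrt{2\log\lvert\mathcal A\rvert}$ | $2(H-1)L_\Pi\bar d_T(\pi)$ |
| Complexity | $4\sum_h\hat{\mathfrak R}(\mathcal Q_\Pi,s_h^{1:T})$ | $2\sum_h\hat{\mathfrak R}(\mathcal Q_h,s_h^{1:T})$ |
| Confidence | $6H^2\sqrt{\log(4H/\delta)/(2T)}$ | $4HB\sqrt{\log(2H/\delta)/(2T)}$ |

**Remark 1.** One may instead read $Q_h^*$ as the optimal action-value function of the training environment, with $\max_aQ_h^*(\cdot,a)$ being $L_s$-Lipschitz and $\ell_h^\pi=q_h^{\pi^*}-q_h^\pi$. Theorem 4 then holds with $\beta_2=H(H-1)(L_p+1)L_s$, still at most half the coefficient in (1). See Appendix B.

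### 4.4 Rational Risk Gap Lower Bounds

**Theorem 5 (cost of adaptivity).** Let $H\ge4$ and $d\ge3$. In each case below there are a finite environment, a finite class $\Pi$ and a learning algorithm with output $\hat\pi\in\Pi$ such that
$$\Delta_0=\Delta=0,\qquad L_\Pi=0,\qquad B=1,\qquad \max_h\mathrm{Pdim}(\mathcal Q_h)\le d,$$
and the stated bound holds.

(i) For any $|\mathcal A|\ge2$ and $T\ge2dH\log_2|\mathcal A|$,
$$\mathbb E\big[\mathcal R(\hat\pi)-\hat{\mathcal R}(\hat\pi)\big]\ge cH\sqrt{\frac{dH\log|\mathcal A|}T}.$$

(ii) For any $\Lambda\ge3/H$ and $T\ge(dH\Lambda)^2$, with a large enough finite action space and path length at most $\Lambda$,
$$\mathbb E\big[\mathcal R(\hat\pi)-\hat{\mathcal R}(\hat\pi)\big]\ge cH\sqrt{\frac{dH\Lambda\min\{d,\log T\}}T}.$$

On these instances Theorem 4(c) bounds the expected gap by $CH\sqrt{dK/T}$. So (i) matches the first expression in $K$, and (ii) matches the second when $d\ge\log T$. Since $\sum_h\hat{\mathfrak R}(\mathcal Q_h,s_h^{1:T})\le CH\sqrt{d/T}$ here, case (a) is false without independence. Appendix E has the proof.

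**Proof Sketch.** The agent labels a region of states in two ways and keeps the labelling that looks better. It records this choice in the name of the regions it visits next. This adapts the binary-search lower bounds of Haghtalab et al. (2021) and Wu et al. (2023), and gives (i).

For (ii), we nest such comparisons on $J$ time scales that share the same probability mass. The deviation and the dimension both grow by a factor of order $J$, while the path length stays fixed. At a given dimension, the gain is $\sqrt J$.

**Remark 2.** The shift and drift terms also have the right order in $H$, for $H\ge2$.

- *Shift.* On $\mathcal S=[0,\infty)$, let two actions earn $1$ and $(1-L_ss)_+$. In training the state starts at 0 and never moves. In deployment it starts at $\Delta_0$ and advances by $\Delta$ at each step, so $L_p=1$. If $L_s(\Delta_0+H\Delta)\le1$, always taking the second action gives a gap of $L_s(H\Delta_0+\binom H2\Delta)$. This is at least a quarter of the bound in Theorem 1.
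- *Drift.* With no shift, let an unrewarded first action choose an absorbing state $s\in\{0,1\}$, where the two actions earn $1$ and $1-s$. The training policy goes to 0 and then takes the second action. Let $\pi$ differ only by going to 1 with probability $\theta$. Then $L_\Pi=1$, $\bar d_T(\pi)=\theta$, and the gap is $(H-1)\theta$.

### 4.5 Asymptotic Rationality

**Corollary 6 (asymptotic rational risk gap bound).** Let Assumptions 2–4 hold, with every $\kappa(\mathcal Q_h)$ finite.

(i) Consider an infinite run. Suppose either that its path length is at most a finite constant, or that the pseudo-dimensions are finite and $(\pi_t)$ is almost surely Cauchy in $d_\Pi$. Then almost surely
$$\limsup_{T\to\infty}|\mathcal R(\pi_T)-\hat{\mathcal R}(\pi_T)|\le\beta_1\Delta_0+\beta_2\Delta.$$

(ii) Suppose the KL steps are at most $4\log|\mathcal A|/T^2$ at every state, and compute $\hat{\mathcal R}$ from the last $\lceil T^{2/3}\rceil$ episodes. With probability at least $1-\delta$, the gap of $\pi_T$ is at most $\beta_1\Delta_0+\beta_2\Delta+O(T^{-1/3})$, the other parameters being fixed.

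*Proof.* In (i) the policies are Cauchy in both cases, so $\bar d_T(\pi_T)\to0$. Apply Theorem 4(b) or (c) with $\delta=T^{-2}$, and then the Borel–Cantelli lemma. In (ii), Pinsker's inequality makes the path length and drift over the window $O(T^{-1/3})$. Apply Theorem 4(b) to the window. ∎

The window in (ii) is the usual choice in learning under drift. In contrast, the limit of (1) retains the term $2HL_\Pi\sqrt{2\log|\mathcal A|}$.

## 5 Conclusions and Future Works

Classical complexity measures control the rational risk gap of agents that learn from their own episodes. The extra cost is governed by the smaller of two quantities: the logarithm of the number of action sequences, and a multiple of the distance travelled by the policy. Two questions remain open.

**Remaining Parameter Ranges.** The lower bounds treat the two expressions in $K$ separately, and only at $B=1$. For $d<\log T$, the path-length bounds differ by a factor of order $\sqrt{(\log T)/d}$.

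**Data-Dependent Complexity.** Cases (b) and (c) use worst-case complexities. An adaptive bound that depends only on the observed states would be more useful in practice.

## References

- Aberlé, C., Quinn, E., and Saday, A. (2026). Look buddy, it's transient, shifting like water: Learning dimensions for punctuated equilibria. arXiv:2611.39238.
- Blanchard, M. (2024). Agnostic smoothed online learning without knowledge of the base measure. arXiv:2410.05124.
- Block, A., Dagan, Y., Golowich, N., and Rakhlin, A. (2022). Smoothed online learning is as easy as statistical learning. arXiv:2202.04690.
- Foster, D. J., Rakhlin, A., and Sridharan, K. (2018). Online learning: Sufficient statistics and the Burkholder method. *COLT*.
- Giné, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: Rates holding uniformly over adaptive intervals. *Ann. Inst. H. Poincaré Probab. Statist.*, 37.
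- Haghtalab, N., Han, Y., Shetty, A., and Yang, K. (2022). Oracle-efficient online learning for beyond worst-case adversaries. arXiv:2202.08549.
- Haghtalab, N., Roughgarden, T., and Shetty, A. (2021). Smoothed analysis with adaptive adversaries. arXiv:2102.08446.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 69.
- Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Kearns, M. and Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49.
- Lobel, S. and Parr, R. (2024). An optimal tightness bound for the simulation lemma. arXiv:2406.16249.
- Mohri, M. and Muñoz Medina, A. (2012). New analysis and algorithm for learning with drifting distributions. *ALT*.
- Qian, K. and He, F. (2026). In LLM reasoning, there is irrationality on top of value misalignment. arXiv:2606.20624.
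- Qian, K., Storkey, A., and He, F. (2026). Rationality measurement and theory for reinforcement learning agents. arXiv:2602.04737.
- Rakhlin, A., Sridharan, K., and Tewari, A. (2011). Online learning: Stochastic and constrained adversaries. arXiv:1104.5070.
- Rakhlin, A., Sridharan, K., and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*, 161.
- Shao, S. and Tao, D. (2026). A sharp dynamic Haussler lemma. arXiv:2610.29898.
- Szarek, S. J. (1976). On the best constants in the Khinchin inequality. *Studia Math.*, 58.
- Wu, C., Grama, A., and Szpankowski, W. (2023). Online learning in dynamically changing environments. arXiv:2302.00103.

## A Notation

| Symbol | Description |
|---|---|
| $\Delta_0,\ \Delta$ | Shifts in the initial distribution and the kernels |
| $\ell_h^\pi$ | Rational value loss in training |
| $B$ | Largest difference of action values at one state |
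| $\Lambda$ | Bound on the policy path length |
| $\bar d_T(\pi)$ | Mean distance from $\pi$ to the training policies |
| $\kappa(\mathcal F)$ | Worst-case Rademacher constant |

## B Proof of Theorem 1

Let $e_h(s,a)=\big(p_h^\dagger(\cdot\mid s,a)-p_h(\cdot\mid s,a)\big)V_{h+1}^*$. Then $e_H=0$. Since $V_{h+1}^*\in\mathcal Q_{h+1}$ for $h<H$, Kantorovich–Rubinstein duality gives $|e_h|\le L_s\Delta$. The Bellman equation in training reads
$$r_h(s,a)=Q_h^*(s,a)-p_h^\dagger(\cdot\mid s,a)V_{h+1}^*+e_h(s,a).$$
Take expectations along a deployment trajectory of $\pi$ and sum over $h$. The value terms telescope, leaving
$$
p_0^\dagger V_1^{\pi,\dagger}=p_0^\dagger V_1^*-\sum_h\mathcal D_h^{\pi,\dagger}\ell_h^\pi+\sum_{h<H}\mathbb E^{\pi,\dagger}e_h(s_h,a_h).\tag{3}
$$

The same calculation with $Q^{*,\dagger}$ has no error terms, and gives $\mathcal R(\pi)=p_0^\dagger V_1^{\pi^*,\dagger}-p_0^\dagger V_1^{\pi,\dagger}$. Subtract (3) for $\pi$ from (3) for $\pi^*$. Since $\ell_h^{\pi^*}=0$,
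$$
\Big|\mathcal R(\pi)-\sum_h\mathcal D_h^{\pi,\dagger}\ell_h^\pi\Big|\le2(H-1)L_s\Delta.\tag{4}
$$

Each $\ell_h^\pi$ is $2L_s$-Lipschitz, and Assumption 3 gives $W_1(\mathcal D_h^{\pi,\dagger},\mathcal D_h^\pi)\le\Delta_0+(h-1)L_p\Delta$. Therefore
$$\Big|\sum_h(\mathcal D_h^{\pi,\dagger}-\mathcal D_h^\pi)\ell_h^\pi\Big|\le2HL_s\Delta_0+H(H-1)L_sL_p\Delta.$$
Adding (4) proves the theorem. ∎

Under the reading in Remark 1, the two Bellman optimality equations give
$$\|Q_h^{*,\dagger}-Q_h^*\|_\infty\le\|Q_{h+1}^{*,\dagger}-Q_{h+1}^*\|_\infty+L_s\Delta\qquad(h<H),$$
as in Lemma 3 of Qian et al. Thus $|\ell_h^{\pi,\dagger}-\ell_h^\pi|\le2(H-h)L_s\Delta$, and (4) holds with right side $H(H-1)L_s\Delta$. No other argument changes.

## C Proof of Theorem 2

Write $\mathbb E_{t-1}$ for expectation given the past, and let $c_0=2e/(e-1)$.

**Lemma 3 (Poisson domination).** Let $(Y_t)$ be a finite adapted sequence whose conditional laws are at most a fixed finite measure $\nu$. Let $v_t(y,f)$ be bounded and deterministic. Let $N_t$ be independent Poisson processes of intensity $\nu$, whose points carry independent uniform signs. Then
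$$
\mathbb E\sup_f\sum_t\big(v_t(Y_t,f)-\mathbb E_{t-1}v_t(Y_t,f)\big)\le c_0\,\mathbb E\sup_f\sum_t\sum_{y\in N_t}\sigma_yv_t(y,f).
$$

*Proof.* First consider one step. Let $\Phi(z)=\sup_f(a(f)+z(f))$ for a fixed bounded $a$, so that $\Phi$ is convex. Regard $v(y)$ as a vector indexed by $f$. Let $Y^1,Y^2,\dots$ be independent with law $P\le\nu$, and let $\mathsf n$ be an independent Poisson variable of mean 1. Then
$$
\begin{aligned}
\mathbb E\Phi\big(v(Y^1)-Pv\big)&\le\mathbb E\Phi\big(\sigma_1(v(Y^1)-v(Y^2))\big)\le\mathbb E\Phi\big(2\sigma_1v(Y^1)\big)\\
&\le\mathbb E\Phi\Big(c_0\sum_{i\le\mathsf n}\sigma_iv(Y^i)\Big)\le\mathbb E\Phi\Big(c_0\sum_{y\in N}\sigma_yv(y)\Big).
\end{aligned}
$$
The four inequalities hold for the following reasons.

1. The first is Jensen's inequality and symmetry.
2. In the second, the argument is the midpoint of $2\sigma_1v(Y^1)$ and $-2\sigma_1v(Y^2)$, which have the same law.
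3. In the third, the argument on the right has conditional mean $c_0(1-e^{-1})\sigma_1v(Y^1)=2\sigma_1v(Y^1)$ given $(\sigma_1,Y^1)$.
4. The fourth adds an independent, mean-zero signed Poisson sum of intensity $\nu-P$.

Now take the $N_t$ independent of the original filtration. Replace the martingale increments by Poisson sums one at a time, starting with the last. At time $t$, condition on the past and on the later Poisson sums. This fixes $a$, and the one-step inequality applies. ∎

The next lemma is the classical equal-norms argument for type 2, usually attributed to Pisier.

**Lemma 4 (weighted sums).** For finitely many points $x^i$ and weights $w_i\ge0$,
$$\mathbb E\sup_f\sum_i\sigma_iw_if(x^i)\le\sqrt{\pi/2}\;\kappa(\mathcal F)\|w\|_2.$$

*Proof.* Repeat $x^i$ exactly $\lfloor nw_i^2\rfloor$ times, and let $S_i$ be the sum of the signs of its copies. By definition of $\kappa$,
$$\mathbb E\sup_f\sum_in^{-1/2}S_if(x^i)\le\kappa(\mathcal F)\|w\|_2.$$
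The vector $(n^{-1/2}S_i)$ is bounded in $L_2$ and converges in law to $(w_ig_i)$, with $g_i$ independent standard Gaussians. The supremum is Lipschitz in this vector, so the bound passes to the limit. Write $g_i=\sigma_i|g_i|$ and apply Jensen's inequality, using $\mathbb E|g_i|=\sqrt{2/\pi}$. ∎

### Proof of part (i)

**Birth times.** Let $\rho_t$ be the density of $P_t$ with respect to a measure $\mu$ dominating the countable family. Put
$$\bar\rho_0=0,\qquad\bar\rho_t=\max_{j\le t}\rho_j,\qquad\nu_j=(\bar\rho_j-\bar\rho_{j-1})\mu.$$
The measure $\nu_j$ is $\mathscr F_{j-1}$-measurable. Its mass satisfies $|\nu_1|=1$ and
$$|\nu_j|\le\int(\rho_j-\rho_{j-1})_+\,d\mu=\mathrm{TV}(P_j,P_{j-1})\qquad(j\ge2).\tag{5}$$

Let $\xi_1,\dots,\xi_T$ be independent uniform variables on $(0,1)$, independent of $\mathscr F_T$. Add $\xi_t$ to the filtration at time $t$, which leaves the conditional laws $P_t$ unchanged. Define
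$$b_t=\min\{j\ge1:\xi_t\rho_t(X_t)\le\bar\rho_j(X_t)\}\le t.$$
Given the past, $(X_t,\xi_t\rho_t(X_t))$ has law $\mu\otimes\mathrm{Leb}$ restricted to the region under $\rho_t$. Hence
$$\Pr{}_{t-1}(X_t\in dx,\ b_t=j)\le\nu_j(dx).\tag{6}$$

**Sharing the samples.** For $1\le j\le t$, set
$$w_1(j,t)=\mathbf 1\{j=1\},\qquad w_u(j,t)=\frac{\mathbf 1\{2\le j\le u\le t\}}{t-j+1}\quad(u\ge2).$$
These weights sum to 1 over $u$. So $Z=\sum_{u=1}^TZ_u$, where
$$Z_u(f)=\sum_{t\ge u}\Big(w_u(b_t,t)f(X_t)-\mathbb E_{t-1}\big[w_u(b_t,t)f(X_t)\big]\Big).$$

**Bounding one share.** Condition on the history up to time $u-1$, which fixes $\nu_1,\dots,\nu_u$. For $t\ge u$, let $Y_t=(X_t,b_t)$ if $b_t\le u$, and let $Y_t$ be a dummy point $\partial$ otherwise. By (6), the conditional law of $Y_t$ is at most $\delta_\partial+\sum_{j\le u}\nu_j\otimes\delta_j$.

Apply Lemma 3 with $v_t((x,j),f)=w_u(j,t)f(x)$ and $v_t(\partial,f)=0$. Then apply Lemma 4 given the Poisson points, and Jensen's inequality to the square root. Since $c_0\sqrt{\pi/2}<4$,
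$$
\mathbb E_{u-1}\sup_fZ_u(f)\le4\kappa(\mathcal F)\sqrt{A_u},\qquad A_u=\sum_{j\le u\le t}|\nu_j|\,w_u(j,t)^2.
$$

**Summing the shares.** We have $A_1=T$. A pair $2\le j\le t$ contributes to exactly $t-j+1$ values of $u$, so
$$\sum_{u\ge2}A_u=\sum_{j\ge2}|\nu_j|\sum_{t=j}^T\frac1{t-j+1}\le\log(eT)\sum_{j\ge2}|\nu_j|.$$
By Cauchy–Schwarz and (5), $\mathbb E\sum_{u\ge2}\sqrt{A_u}\le\sqrt{T\Gamma\log(eT)}$. The claim follows from $\sup_fZ(f)\le\sum_u\sup_fZ_u(f)$. ∎

### Proof of part (ii)

We use Proposition 2.1 of Giné and Guillou (2001). Let $\mathcal G$ be a countable class with values in $[-1,1]$. Suppose its $L_2$ covering numbers are at most $(A/\epsilon)^v$ for every probability measure and $0<\epsilon<1$, where $A\ge3\sqrt e$ and $v\ge1$. If $\sup_g\mu g^2\le\eta^2\le1$ and the $Y^i$ are independent with law $\mu$, then
$$
\mathbb E\sup_g\Big|\sum_{i\le n}\sigma_ig(Y^i)\Big|\le C\Big(\eta\sqrt{nv\log(A/\eta)}+v\log(A/\eta)\Big).\tag{7}
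$$

Take $\eta=\lambda^{-1/2}$. By (2), $\mathcal F$ has an $\eta$-net $\mathcal F_0\subseteq\mathcal F$ in $L_2(\mu)$ of size at most $(16e^2\lambda)^d$. The Azuma–Hoeffding maximal inequality gives
$$\mathbb E\max_{f\in\mathcal F_0}Z(f)\le\sqrt{2dT\log(16e^2\lambda)}.$$

Let $f_0$ be a net point nearest to $f$, and let $\mathcal G=\{(f-f_0)/2:f\in\mathcal F\}$. By (2), this class meets the conditions of (7) with $A=8e$ and $v=4d$.

Apply Lemma 3 to $\mathcal G$ with $\nu=\lambda\mu$. The union of the Poisson processes consists of a Poisson number, of mean $\lambda T$, of independent $\mu$-samples. So (7) and Jensen's inequality give
$$\mathbb E\sup_{g\in\mathcal G}Z(g)\le C\big(\sqrt{dT\log(e\lambda)}+d\log(e\lambda)\big).$$
Since $f=f_0+2g$ for some $g\in\mathcal G$, this proves the claim when $d\log(e\lambda)\le T$. Otherwise the claim follows from $Z\le2T$. ∎

## D Proof of Theorem 3

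The class $\mathcal L_h=\{\ell_h^\pi:\pi\in\Pi\}$ has the same complexities as $\mathcal Q_h$ and takes values in $[-B,B]$. We may assume $B>0$. By Lemma 2, it suffices to show $\sup_\pi|\mathrm{Samp}(\pi)|\le\varepsilon_T$.

**Case (a).** Fix $h$ and a sign, and put
$$\Psi=\sup_{f\in\mathcal L_h}\pm\Big(\bar{\mathcal D}_hf-\frac1T\sum_tf(s_h^t)\Big)-2\hat{\mathfrak R}(\mathcal L_h,s_h^{1:T}).$$
Symmetrisation gives $\mathbb E\Psi\le0$.

Changing one state moves the supremum by at most $2B/T$. It moves $\hat{\mathfrak R}$ by at most $B/T$, because $T\hat{\mathfrak R}$ lies between its value with that term deleted and this value plus $B$. McDiarmid's inequality gives $\Psi\le4B\sqrt{\log(2H/\delta)/(2T)}$ with probability at least $1-\delta/(2H)$. Take a union bound over steps and signs, and sum over $h$.

For the other cases we use a value-function argument in the spirit of Burkholder's method (see Foster et al., 2018).

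**Lemma 5 (concentration under adaptive training).** Fix a sign. Let $\mathsf M$ be the supremum of $\mathbb E\sup_\pi\pm\mathrm{Samp}(\pi)$ over all algorithms of path length at most $\Lambda$. For each such algorithm, with probability at least $1-\delta/2$,
$$\sup_\pi\pm\mathrm{Samp}(\pi)\le\mathsf M+HB\sqrt{2\log(2/\delta)/T}.$$

*Proof.* Regard $U_T=\sup_\pi\pm\mathrm{Samp}(\pi)$ as a function of $(\pi_1,\mathbf s^1,\dots,\pi_T,\mathbf s^T)$. Define functions of shorter histories by
$$U_{t-1}=\sup_{\pi_t}\mathbb E_{\mathbf s^t\sim\pi_t}U_t.$$
The supremum is over those $\pi_t\in\Pi$ that keep the path length at most $\Lambda$. This set is countable, and it is nonempty because a policy may be repeated. Near-maximisers can therefore be chosen measurably, which shows $U_0\le\mathsf M$.

With the policies held fixed, changing $\mathbf s^t$ moves $U_T$ by at most $2HB/T$. It does not affect which continuations are allowed. By backward induction, it also moves $U_t$ by at most $2HB/T$.

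Along any admissible run, we thus have $\mathbb E_{t-1}U_t\le U_{t-1}$, and $U_t$ conditionally lies in an interval of length $2HB/T$. The Azuma–Hoeffding inequality gives
$$\Pr(U_T\ge U_0+\epsilon)\le\exp\big(-T\epsilon^2/(2H^2B^2)\big).\qquad∎$$

**Case (b).** Couple the first $h-1$ actions of two policies. This gives $\mathrm{TV}(\mathcal D_h^\pi,\mathcal D_h^{\pi'})\le(h-1)d_\Pi(\pi,\pi')$. So Theorem 2(i) applies to $X_t=s_h^t$ and the classes $\pm\mathcal L_h$, with $\Gamma\le(h-1)\Lambda$. Summing over $h$,
$$\mathsf M\le\frac4{\sqrt T}\sum_h\kappa(\mathcal Q_h)\Big(1+\sqrt{(h-1)\Lambda\log(eT)}\Big).$$
Apply Lemma 5 with both signs.

**Case (c).** Here $\kappa(\mathcal Q_h)\le CB\sqrt d$, so the last display gives
$$\mathsf M\le CHB\sqrt{d(1+H\Lambda\log(eT))/T}.$$
Also, every policy gives each action at most $|\mathcal A|$ times its uniform probability. Hence $\mathcal D_h^\pi\le|\mathcal A|^{h-1}\mathcal D_h^{\mathrm{unif}}$. Theorem 2(ii), applied to $\pm\mathcal L_h/B$, gives
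$$\mathsf M\le CHB\sqrt{dH\log|\mathcal A|/T}.$$
Take the smaller bound and apply Lemma 5 with both signs. ∎

## E Proof of Theorem 5

Fix integers $J,M,m\ge1$. Put $n=2^J$ and $N=Mn$, and suppose
$$T\ge2n^2Mm.\tag{8}$$
Let $\tau=\lfloor T/N\rfloor$, so that $\tau\ge2nm$ and $\tau\ge T/(2N)$. Split the first $N\tau$ episodes into $N$ consecutive *slots* of $\tau$ episodes.

### E.1 The Function Class

For $j\in[J]$, partition $[N]$ into consecutive *blocks of level* $j$, each of $2^j$ slots. Write $I^-,I^+$ for the first and second halves of a block $I$. Write $I_j(i)$ for the level-$j$ block containing slot $i$.

A *table* $k$ assigns a bit $k_I(a)$ to every block $I$ and string $a\in\{0,1\}^{J-j}$, where $j$ is the level of $I$. A table determines two objects for each slot $i$.

- **The code.** Starting from a string $a$ of length $J-j$, append the bit $k_{I_j(i)}(a)$. Repeat with the longer string at level $j-1$, and so on down to level 1. Call the result $\gamma_i^k(a)\in\{0,1\}^J$. A string of length $J$ is left unchanged. The code $\gamma_i^k$ is the result of starting from the empty string.
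- **The address.** The address $z_i^k$ consists of $i$ and the restriction of $k$ to the blocks contained in $[1,i-1]$. For $i\le0$, let $z_i^k$ be a null symbol $\bot$.

Consider points $(g,z,x)$, where $g\in[m]$, $z$ is an address or $\bot$, and $x:\{0,1\}^J\to\{-1,1\}$. For tables $\mathbf k=(k^1,\dots,k^m)$, define
$$
f_{\mathbf k}(g,z,x)=\begin{cases}x(\gamma_i^{k^g})&\text{if }z=z_i^{k^g}\text{ for some }i\in[N],\\0&\text{otherwise.}\end{cases}
$$
Let $\mathcal F$ be the class of these functions.

**Lemma 6 (dimension).** $\mathrm{Pdim}(\mathcal F)\le m(J+1)$.

*Proof.* The pair $(z_i^k,\gamma_i^k)$ determines $(z_{i'}^k,\gamma_{i'}^k)$ for every $i'\le i$. For addresses this is immediate. The two codes agree at the top levels, where $I_j(i')=I_j(i)$. At every other level, $I_j(i')\subseteq[1,i-1]$, so the required entries are recorded in $z_i^k$.

Suppose $l\ge1$ points with the same $g$ are shattered. None has $z=\bot$, since all functions vanish there. Choose a point whose address $z$ has the largest slot index $i$. One side of its threshold excludes the value 0, and every $f_{\mathbf k}$ on that side has $z_i^{k^g}=z$.

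The values of such a function at the other $l-1$ points are then determined by $\gamma_i^{k^g}$. So $2^{l-1}\le2^J$, that is, $l\le J+1$. Sum over $g$. ∎

### E.2 The Sampling Process

In an episode $t$ of slot $i$, draw $g_t$ and $x_t$ uniformly. With probability $1/2$, draw $i_t$ uniformly from $\{i-n+1,\dots,i\}$, and otherwise set $i_t=0$. All these draws are independent. Call $(g_t,i_t)$ the *tag*, and let
$$X_t=\big(g_t,\ z_{i_t}^{k^{g_t}},\ x_t\big).$$
The final $T-N\tau$ episodes are drawn as in slot $N$, but belong to no slot.

The tables are filled in as blocks end, lower levels first. Let $E_{g,I}$ be the set of episodes in the slots of $I^+$ whose tags lie in $\{g\}\times I^-$. When a block $I$ of level $j$ ends, compute
$$Y_{g,I}(b)=\sum_{t\in E_{g,I}}x_t\big(\gamma_{i_t}^{k^g}(b)\big),\qquad b\in\{0,1\}^{J-j+1}.$$
This uses only entries for blocks inside $I^-$. Set $k_I^g(a)=1$ if $Y_{g,I}(a1)>Y_{g,I}(a0)$, and $k_I^g(a)=0$ otherwise.

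The addresses needed in slot $i$ involve only blocks that have already ended. The process is therefore well defined, and the tables can be computed from the observed $X_t$.

**Lemma 7 (deviation).** The final tables satisfy $\mathbb E\sum_tf_{\mathbf k}(X_t)\ge\frac J{12}\sqrt{mMT}$.

*Proof.* Condition on all the tags. The sets $E_{g,I}$ are disjoint, since $I$ must be the smallest block containing both $i_t$ and the slot of $t$. If an episode lies in none of them, then $x_t$ is independent of $\mathbf k$, and the episode contributes zero in expectation.

Condition further on the $x_t$ in the sets of level below $j$. This fixes the coordinates read by every $Y_{g,I}(b)$ of level $j$. These coordinates differ for different $b$, because $\gamma_{i_t}^{k^g}(b)$ begins with $b$. So the level-$j$ variables are sums of disjoint collections of fresh signs. By induction on $j$, given the tags, all the $Y_{g,I}(b)$ are independent, and each is a sum of $|E_{g,I}|$ independent signs.

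Fix $g$ and a block $I$ of level $j$. The codes $\gamma_i^{k^g}$ for $i\in I$ share a prefix $a$ of length $J-j$. The episodes in $E_{g,I}$ contribute exactly
$$\max\{Y_{g,I}(a0),Y_{g,I}(a1)\}.$$
The prefix $a$ is a function of the $Y$ variables of higher levels, so it is independent of those of level $j$.

A sum of $l$ independent signs has mean absolute value at least $\sqrt{l/2}$ (Szarek, 1976). Given the tags, the mean contribution is therefore
$$\tfrac12\mathbb E\,|Y_{g,I}(a0)-Y_{g,I}(a1)|\ge\tfrac12\sqrt{|E_{g,I}|}.$$

The count $|E_{g,I}|$ is binomial with mean $\eta=4^{j-1}\tau/(2nm)\ge1$, so its second moment is at most $2\eta^2$. Hölder's inequality gives
$$\mathbb E\sqrt{|E_{g,I}|}\ge\frac{\eta^{3/2}}{(2\eta^2)^{1/2}}=2^{j-2}\sqrt{\frac{\tau}{nm}}.$$
There are $mN2^{-j}$ pairs $(g,I)$ of level $j$. Summing over all levels,
$$\mathbb E\sum_tf_{\mathbf k}(X_t)\ge\frac{JN}8\sqrt{\frac{m\tau}n}\ge\frac J{8\sqrt2}\sqrt{mMT}\ge\frac J{12}\sqrt{mMT}.\qquad∎$$

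### E.3 The Environment

Training and deployment coincide. Let $G=\lfloor H/2\rfloor$. An episode has two phases.

1. The initial state reveals a uniform $g\in[m]$. During steps $1,\dots,G$ there is no reward, and the agent selects $z$ by a mechanism given below. The environment then draws a uniform $x$.
2. During steps $G+1,\dots,H$ the state stays at $(g,z,x)$. One distinguished action earns 1, and all others earn 0.

At states that are unreachable at a given step, actions have no effect.

A policy in $\Pi$ combines one of the finitely many selection rules used below with a function $f\in\mathcal F\cup\{1\}$. In the second phase it takes the rewarding action with probability $(1+f)/2$, and a fixed other action otherwise. The choice $f=1$ is optimal.

It follows that $B=1$, that $\ell_h^\pi=0$ for $h\le G$, and that $\ell_h^\pi=(1-f)/2$ for $h>G$. Adding one function raises the pseudo-dimension by at most 1, so Lemma 6 gives
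$$\mathrm{Pdim}(\mathcal Q_h)\le m(J+1)+1.\tag{9}$$
Since $x$ is uniform, every $f\in\mathcal F$ has mean zero under every selection rule. Hence Assumption 4 holds with $L_\Pi=0$. Assumptions 2 and 3 hold because the state space is finite and there is no shift.

The algorithm keeps its second-phase behaviour fixed, and selects $z$ so that $s_{G+1}^t$ follows the process of Section E.2. It outputs a policy $\hat\pi$ with $f=f_{\mathbf k}$. Then $\mathcal R(\hat\pi)=(H-G)/2$, and Lemma 7 gives
$$
\mathbb E\big[\mathcal R(\hat\pi)-\hat{\mathcal R}(\hat\pi)\big]=\frac{H-G}{2T}\,\mathbb E\sum_tf_{\mathbf k}(X_t)\ge\frac{HJ}{48}\sqrt{\frac{mM}T}.\tag{10}
$$

**Part (i).** Take
$$J=1,\qquad m=\lfloor(d-1)/2\rfloor,\qquad M=\lfloor G\log_2|\mathcal A|\rfloor-1.$$
Then $m,M\ge1$, the right side of (9) is at most $d$, and (8) holds because $8Mm\le2dH\log_2|\mathcal A|$.

Including $\bot$, there are $2^{M+1}-1\le|\mathcal A|^G$ addresses. Let the first-phase state record the actions taken so far, and map action strings of length $G$ onto addresses. A Markov policy can then select $z$ with any prescribed law given $g$. Since $m\ge cd$ and $M\ge cH\log|\mathcal A|$, (10) proves (i).

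**Part (ii).** Take
$$J=\min\big\{d-2,\lfloor\tfrac14\log_2T\rfloor\big\},\qquad m=\Big\lfloor\frac{d-1}{J+1}\Big\rfloor,\qquad M=\lfloor H\Lambda/3\rfloor.$$
All three are at least 1, and the right side of (9) is at most $d$. Condition (8) holds because $n^2\le\sqrt T$ and $2Mm\le dH\Lambda\le\sqrt T$.

The actions are the addresses, $\bot$, and "wait". The first action other than "wait" fixes $z$, and waiting $G$ times gives $z=\bot$. Once $z$ is fixed, all policies wait for the rest of the phase. Put
$$\theta=1-2^{-1/G}\le1/G\le3/H.$$

In slot $i$, an undecided agent waits with probability $1-\theta$. Otherwise it picks $z_{i'}^{k^g}$, with $i'$ uniform on $\{i-n+1,\dots,i\}$. Since $(1-\theta)^G=1/2$, this realises the process of Section E.2.

The policy changes only between slots, when one of the $n$ indices is replaced. Each change is at most $\theta/n$ in $d_\Pi$, so the path length is at most $N\theta/n=M\theta\le\Lambda$.

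Finally, $m\ge d/(8J)$, $M\ge H\Lambda/6$ and $J\ge c\min\{d,\log T\}$. Substituting these into (10) proves (ii). ∎
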